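# SHARP QUERY BUDGETS FOR CERTIFYING THAT A DIFFUSION MODEL DENOISES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model is self-consistent when its marginals are Gaussian noisings of the law it generates. Kernel residuals can detect a violation, but a small residual does not bound it. This paper determines the cost of a valid upper bound in dimension $d$. Let $D_*$ be the largest total-variation inconsistency along the path, and let $H\asymp d$ be the entropy that noise adds across a fixed range of scales. For every integer $n=o(d/\log d)$, a certificate that overestimates by at most a factor $n$ relative to $D_*$ takes $\exp\{(1+o(1))H/n\}$ likelihood queries. No adaptive algorithm does better, even with local access to the velocity and all its derivatives. Polynomial budgets therefore tolerate inconsistency of order $(\log d)/d$ and no more. The same budget is necessary and sufficient to sample the model's own denoising posterior with error $(n-1)D_*$. Bounded Kullback–Leibler inconsistency changes the denoising budget to $\exp\{\Theta(\sqrt d)\}$. Bounded $\chi^2$ inconsistency permits estimation of Schedule Deviation itself with polynomially many queries, whereas any estimator based on independent noisy velocity rows needs exponentially many rows.

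## 1 INTRODUCTION

The cost of verifying that a diffusion model denoises depends on how much inconsistency the verifier must tolerate. I show that polynomially many likelihood evaluations give a valid certificate, without any shape assumption on the generated law. I also determine the exact exponential price of every tighter certificate.

Pfrommer et al. (2025) observed that trained conditional models depart from the noising path of their own endpoint. Their Schedule Deviation (SD) bounds this departure, and their estimator replaces the reference density by a Gaussian mixture over generated samples. Anonymous (2027) avoids density estimation through a kernel norm, Weak Schedule Deviation (WSD), and finds its random-feature budgets on a scalar class. That paper also shows that WSD does not control, without further assumptions, the residual norm needed for a path bound. This leaves a basic question: can any affordable statistic bound the path error of a high-dimensional model?

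Write $D_t$ for the total-variation inconsistency at noise level $t$, and $D_*$ for its supremum up to the tested level $T$. A certificate with factor $n$ has expectation between $D_T$ and $nD_*$, up to an inverse-polynomial error. Table 1 lists the results.

Table 1: **The tolerated inconsistency determines the budget.** The noise range is fixed, $H\asymp d$, and $n=o(d/\log d)$. The first three rows have matching upper and lower bounds.

| Task | Assumption on the path | Budget |
|---|---|---|
| Certify with factor $n$ | None | $e^{(1+o(1))H/n}$ |
| Denoise with error $(n-1)D_*$ | None | $e^{(1+o(1))H/n}$ |
| Denoise with error $1/4$ | KL at most $1$ | $e^{\Theta(\sqrt d)}$ |
| Estimate $D_T$ and SD | Polynomial $\chi^2$ and moments | $d^{O(1)}$ |
| The same, from noisy rows | Bounded likelihood ratio | $\Omega(2^{d/2})$ |

Theorems 1 and 2 prove the first two rows. With $e^{\tau H}$ queries, where $0<\tau<1$ and $1/\tau$ is not an integer, the best certificate factor tends to exactly $\lceil1/\tau\rceil$. The best denoising factor tends to $\lfloor1/\tau\rfloor$. With a polynomial budget, both factors have order $d/\log d$.

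The obstruction is an error that is small at every instant but meets almost every noising trajectory. It can conceal a much larger error at later times. An algorithm can jump over the affected region, but a jump across $K$ nats of entropy costs about $e^K$ queries.

The upper bounds use particle splitting, and their denoising part is closely related to the coverage bound of Golowich et al. (2026). The lower bounds use hidden random codebooks, as do Xun & Price (2026). The new results are the certificate, the matching exponents against all adaptive algorithms, and the realization of the hard instances by smooth flows with exact likelihoods. Appendix B gives the attribution in detail.

## 2 MODEL, QUERIES, AND PRECISION CRITERIA

### 2.1 Own-endpoint reference

Let $\gamma_t$ be the $N(0,tI_d)$ density. A *model* is a smooth velocity $v_t$, globally Lipschitz in space, together with smooth positive probability densities satisfying
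$$\partial_tq_t+\nabla\cdot(v_tq_t)=0,\qquad 0\le t\le T.$$
Its reference path is $p_t=q_0*\gamma_t$, the law of $X_t=X_0+\sqrt t\,Z$ for independent $X_0\sim q_0$ and $Z\sim\gamma_1$. Other Gaussian schedules reduce to this one by scaling and a time change. Define
$$D_t=\mathrm{TV}(p_t,q_t),\qquad D_*=\sup_{t\le T}D_t,\qquad \mathrm{SD}(t)=\|\partial_tp_t+\nabla\cdot(v_tp_t)\|_1 .\tag{1}$$

The flow is a bijection, so $D_t$ is also a sampler disagreement. It is the distance between ordinary generated samples and samples that have been renoised to level $t$ and regenerated. Marginal-preserving rotations leave it unchanged. Pfrommer et al. (2025, Theorem 1) give
$$D_*\le\int_0^T\mathrm{SD}(t)\,dt.\tag{2}$$

Fix a resolution $\sigma>0$. Let $\mathcal M(\eta)$ consist of the models with $\mathrm{TV}(q_0,\mu*\gamma_{\sigma^2})\le\eta$ for some unknown probability measure $\mu$, and put
$$H=\frac d2\log\Big(1+\frac T{\sigma^2}\Big).\tag{3}$$
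Every model belongs to this class for small enough $\sigma$, by taking $\mu=q_0$. Quantitatively, $\mathrm{TV}(q_0,q_0*\gamma_{\sigma^2})\le\frac\sigma2\mathbb E_{q_0}|\nabla\log q_0|$, so endpoint roughness enters $H$ only logarithmically.

### 2.2 Queries and criteria

A *likelihood query* returns either $q_t(x)$ or a fresh sample from $q_t$, at arguments chosen by the algorithm. For a flow model, each is one ODE solve (Chen et al., 2018). The upper bounds use these queries.

The lower bounds also allow *local queries*. Such a query at $x$ returns both functions $q_t$ and $v_t$ on the whole ball $B(x,d^{-1/2})$, for all $t\le T$.

A *certificate* is a statistic $W\in[0,1]$ with $\mathbb EW\ge D_T$ for every model. Averaging independent copies gives an upper confidence bound by Hoeffding's inequality.

A *denoiser* receives $Y\sim p_T$ and returns a point with conditional law $\nu_Y$. Its error is $\mathbb E\,\mathrm{TV}(\nu_Y,\pi_Y)$, where $\pi_y$ is the law of $X_0$ given $X_T=y$.

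## 3 TWO SHARP QUERY BUDGETS

The upper bounds hold for all $d,T,\sigma$, all integers $n\ge1$, and all $0<\eta\le1/2$ and $0<\theta<1$. With an absolute constant $C$, write
$$Q_n^+=(n/\eta)^{C/\theta}e^{(1+\theta)H/n},\qquad Q_n^-=e^{(1-\theta)H/n}.\tag{4}$$

Lower bounds and asymptotic statements use the following regime. Fix $\sigma=1$, $T$, $\theta$ and an integer $A\ge3$. Set $\eta=d^{-A}$, let $d$ be sufficiently large, and assume $1\le n\le c_0H/\log d$, where $c_0=c_0(T,\theta,A)>0$. All hard models belong to $\mathcal M(\eta)$ and have $d^{O(1)}$-Lipschitz velocities. Proofs are in Appendix A.

**Theorem 1** (Certification budget).

*(a) There is a certificate using at most $Q_n^+$ likelihood queries such that, on $\mathcal M(\eta)$,*
$$D_T\le\mathbb EW\le nD_*+2\eta.\tag{5}$$

*(b) For $0<\delta\le1/(n+1)$, there are two distributions over models, supported respectively on*
$$\{D_*\le\delta+\eta\}\qquad\text{and}\qquad\{D_T\ge(n+1)\delta-\eta\},$$
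*with the following property. The outputs of any adaptive randomized algorithm making at most $Q_n^-$ likelihood or local queries have total-variation distance at most $\eta$ under the two distributions.*

Taking $\delta=1/(n+1)$ shows that a certificate with budget $Q_n^-$ has factor at least $n+1-o(1)$. The optimal factor thus drops from at least $n+1-o(1)$ to at most $n$ as the logarithm of the budget passes $H/n$.

**A polynomial certificate.** With $n=\lceil H\rceil$, Theorem 1 and (2) give
$$D_T\le\mathbb EW\le\lceil H\rceil\int_0^T\mathrm{SD}(t)\,dt+2\eta$$
from $((1+H)/\eta)^{O(1)}$ queries. The left inequality holds even if $\sigma$ is misspecified. Choosing $n$ of order $1/\delta$ in both parts gives the tolerance threshold: polynomially many queries distinguish $D_*\le\delta$ from $D_T\ge1/2$ if and only if $\delta=O((\log d)/d)$.

**Theorem 2** (Denoising budget).

*(a) There is a denoiser using at most $Q_n^+$ likelihood queries whose error on $\mathcal M(\eta)$ is at most $(n-1)D_*+2\eta$.*

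*(b) For $0<\delta\le1/n$, every denoiser making at most $Q_n^-$ likelihood or local queries has error at least $n\delta-\eta$ on some model with*
$$D_*\le\delta+\eta,\qquad\sup_{t\le T}\mathrm{KL}(p_t\|q_t)\le3(\delta+\eta)H/n.\tag{6}$$

**Why small errors accumulate.** The hard endpoint contains $n$ random codebooks, each of mass $\delta$. Noise eventually turns each codebook into a flat background. The model moves a particle to that background about $H/n$ nats early, while unknown codewords are still hard to find. The particle's own noise radius triggers the move. Different codebooks use disjoint ranges of radii, so the total error at any instant is about $\delta$.

The flow now reveals almost nothing about whether the codewords fill the background or occupy a small random part of it. In the second case, all $n$ codebooks contribute to the final error. One further, visible component of mass $\delta$ gives the factor $n+1$.

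## 4 COVERAGE AND SCHEDULE DEVIATION

The loss in the upper bounds comes from points where the model assigns far too little density. Define the uncovered mass
$$\mathcal U(R)=\sup_{t\le T}\ \mathbb P\{p_t(X_t)>R\,q_t(X_t)\}.$$

**Proposition 1** (Coverage budget). *For integers $n\ge1$ and $R\ge\max\{n,3\}$, put*
$$L=\exp\big\{(\sqrt{H/n}+\sqrt{\log R})^2\big\},\qquad \mathfrak e=(n-1)\,\mathcal U(R)+\eta+11n/R .$$
*There are a certificate and a denoiser, each using at most $4R^{21}L$ likelihood queries, such that on $\mathcal M(\eta)$ the certificate satisfies $\mathbb EW\le D_T+\mathfrak e$ and the denoiser has error at most $\mathfrak e$.*

Suppose $\mathrm{KL}(p_t\|q_t)\le\kappa$ or $\chi^2(p_t\|q_t)\le\chi$ for all $t\le T$. Then, respectively in the last two bounds,
$$\mathcal U(R)\le D_*+\frac1R,\qquad\mathcal U(R)\le\frac{\kappa}{\log R-1},\qquad\mathcal U(R)\le\frac{1+\chi}R.\tag{7}$$
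The first holds because $\{p_t>Rq_t\}$ has $q_t$-mass at most $1/R$. The second follows by integrating the nonnegative function $p\log(p/q)-p+q$. The third is Markov's inequality. These three bounds lead to different budgets.

**Corollary 1** (Kullback–Leibler budget). *In the asymptotic regime, let $C_1(\log d)^2/d\le\kappa\le d$ for a sufficiently large constant $C_1$. Denoising with error $1/4$, uniformly over models in $\mathcal M(\eta)$ with $\sup_t\mathrm{KL}(p_t\|q_t)\le\kappa$, has query complexity $\exp\{\Theta(\sqrt{d\kappa})\}$.*

### 4.1 The noisy-row benchmark

Differentiating the Gaussian convolution gives $\mathrm{SD}(T)=\mathbb E\big|\mathbb E[F(X_0,X_T)\mid X_T]\big|$, where
$$F(x,y)=\nabla\cdot v_T(y)+\frac{v_T(y)\cdot(x-y)}T+\frac{|x-y|^2-dT}{2T^2}.\tag{8}$$
A denoiser can therefore estimate SD. For comparison, call $(X_0,X_t,v_t(X_t))$ a *row* when $(X_0,Z)$ is freshly sampled and $t$ is chosen beforehand, possibly from earlier rows. Single-time WSD statistics are functions of such rows, whatever their kernel or features.

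**Theorem 3** (Likelihoods versus rows).

*(a) Let $0<\varepsilon\le1/2$. Suppose a model in $\mathcal M(\varepsilon^4)$ satisfies $\sup_t\chi^2(p_t\|q_t)\le\chi$ and $\mathbb EF^2\le\Phi^2$, with $\chi,\Phi$ known. With probability $0.9$, one can estimate $D_T$ within $\varepsilon$ and $\mathrm{SD}(T)$ within $7\varepsilon\Phi$. This takes $((1+H)(1+\chi)/\varepsilon)^{O(1)}$ likelihood, velocity and divergence evaluations.*

*(b) Fix $T$. There is $c>0$ such that distinguishing $\mathrm{SD}\equiv0$ from $\min\{D_T,\mathrm{SD}(T)\}\ge c$ with probability $2/3$ requires $\Omega(2^{d/2})$ rows. This holds even when $q_0=\gamma_1$, $|\log(p_t/q_t)|\le T$, $\Phi=O(d)$, and the velocity is $O(d^{3/2})$-Lipschitz.*

## 5 DISCUSSION

Self-consistency can be certified in high dimension with polynomially many likelihood queries. Independent noisy rows cannot provide such a guarantee under any choice of kernel. The optimal slack is the entropy of the noise range divided by the logarithm of the budget, rounded up for certification and down for denoising.

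These are query results with exact likelihoods. The polynomial factors are large and unoptimized, and I report no experiments. The lower bounds do not cover algorithms that inspect network weights. They establish the optimal factor relative to $D_*$; the optimal factor relative to the larger quantity $\int\mathrm{SD}$ remains open.

## A QUERY BUDGETS: PROOFS AND SUPPORTING RESULTS

Sections A.1 and A.2 prove the upper bounds. Sections A.3–A.5 construct the hard models and prove the lower bounds. Section A.6 proves Theorem 3.

### A.1 The cost of one Gaussian step

**Lemma A.1.** *Let $0<a<b$, $\Lambda=\frac d2\log(b/a)$, $f=\mu*\gamma_a$ and $g=\mu*\gamma_b$. If $X\sim f$ and $Y=X+\sqrt{b-a}\,Z$, then for $u>0$,*
$$\mathbb P\big\{\log[f(X)/g(Y)]>(\sqrt\Lambda+\sqrt u)^2\big\}\le e^{-u}.$$

*Proof.* For $0\le\lambda\le1$,
$$\mathbb E[f(X)/g(Y)]^\lambda=\iint f(x)^{1+\lambda}g(y)^{-\lambda}\gamma_{b-a}(y-x)\,dx\,dy.$$
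The function $(r,r')\mapsto r^{1+\lambda}(r')^{-\lambda}$ is jointly convex. Jensen's inequality over $\mu$ and translation invariance bound the integral by its value at $\mu=\delta_0$.

In that case the log ratio is $\Lambda+\frac12(|Y|^2/b-|X|^2/a)$. Factoring the difference of squares, each coordinate contributes $\sqrt{1-a/b}$ times a product of two independent standard normals. The moment is therefore
$$e^{\lambda\Lambda}\{1-\lambda^2(1-a/b)\}^{-d/2}\le e^{(\lambda+\lambda^2)\Lambda},$$
because $1-\lambda^2+\lambda^2a/b\ge(a/b)^{\lambda^2}$. Apply Markov's inequality with $\lambda=\min\{1,\sqrt{u/\Lambda}\}$. □

### A.2 Branching and the upper bounds

Define $t_k$ by $\sigma^2+t_k=\sigma^2(1+T/\sigma^2)^{k/n}$, and put $h_k=t_k-t_{k-1}$. In this subsection the subscript $k$ means time $t_k$. Let $(X_0,\dots,X_n)$ be the forward Gaussian chain started from $q_0$.

Call the transition $(x_k,x_{k-1})$ *good* if
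$$R^{-1}\le\frac{q_{k-1}(x_{k-1})}{p_{k-1}(x_{k-1})}\le R,\qquad p_{k-1}(x_{k-1})\le R^2L\,p_k(x_k).\tag{9}$$
Let $G$ be the event that all $n$ transitions are good, and put $\beta(y)=\mathbb P(G\mid X_n=y)$. On $\mathcal M(\eta)$,
$$\mathbb P(G^c)\le(n-1)\,\mathcal U(R)+\eta+4n/R.\tag{10}$$

To verify this, note that $q_0=p_0$. By Markov's inequality, the first condition in (9) fails somewhere with probability at most $(n-1)\mathcal U(R)+n/R$.

For the second condition, put $\tilde p_k=\mu*\gamma_{\sigma^2+t_k}$. It suffices that, along the path,
$$p_{k-1}\le R\tilde p_{k-1},\qquad\tilde p_{k-1}\le L\tilde p_k,\qquad\tilde p_k\le Rp_k.$$
Under the chain started from $\tilde p_0$, each of the first two inequalities fails with probability at most $1/R$, by Markov's inequality and Lemma A.1. That chain is within total variation $\eta$ of the true chain. The third inequality fails with probability at most $1/R$ under the true chain. This proves (10).

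**The process.** Put $B=\lceil R^6L\rceil$ and $N=2R^9$. Given a point $y$ and a weight $w>0$, start $N$ independent particles at $y$ on level $n$. Set $g_n(y)=w$ and $g_k=q_k$ for $k<n$.

A particle at $x$ on level $k\ge1$ makes $B$ independent proposals $x'\sim N(x,h_kI)$. Each becomes a child on level $k-1$ with probability
$$\min\Big\{1,\frac{g_{k-1}(x')}{B\,g_k(x)}\Big\}.$$
Let $\Xi$ be the counting measure of level-zero particles, called leaves. A particle is good if all its ancestral transitions are good. Let $S$ be the number of good leaves divided by $N$, and put $\rho=p_n(y)/w$.

**Lemma A.2.** *The expected population on level $k<n$ is at most $N(q_k*\gamma_{T-t_k})(y)/w$, and $\mathbb E\Xi\le N\rho\,\pi_y$ as measures. If $\rho\le R^3$, then*
$$\mathbb ES=\rho\beta(y),\qquad\operatorname{Var}S\le\rho R^{-5}.$$

*Proof.* The child intensity is at most $\gamma_{h_k}(x-x')g_{k-1}(x')/g_k(x)$. These ratios telescope. For one root, the intensity of ancestral lines ending on level $k$ is thus at most
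$$\frac{q_k(x_k)}w\prod_{i=k+1}^n\gamma_{h_i}(x_i-x_{i-1}).\tag{11}$$
Integration gives the first two claims.

If $\rho\le R^3$, every good particle has $p_k/g_k\le R^3$. A good transition from it has $g_{k-1}/g_k\le R^6L\le B$. Hence (11) is an equality on good lines, which gives $\mathbb ES$.

For the variance, consider one root and group ordered pairs of distinct good leaves by their last common ancestor $a$. Let $\mathfrak m(a)$ be the expected number of good leaves below $a$, given its ancestral line. By (11) applied from $a$, $\mathfrak m(a)\le p_k/g_k\le R^3$.

Different proposals have independent descendants, so $a$ contributes at most $\mathfrak m(a)^2\le R^3\mathfrak m(a)$ pairs in expectation. On each level, $\mathbb E\sum_a\mathfrak m(a)\le\rho$. The second moment for one root is therefore at most $\rho(1+nR^3)\le2R^4\rho$. Divide by $N$. □

*Proof of Proposition 1.* Both algorithms abort if they would exceed $R^6NB\le4R^{21}L$ queries.

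*Certificate.* Draw $y\sim q_n$ and take $w=q_n(y)$. Return $W=(1-|\Xi|/N)_+$, or $W=1$ after an abort. For every model, Jensen's inequality and Lemma A.2 give
$$\mathbb EW\ge\int q_n(1-p_n/q_n)_+=D_T.$$

After averaging over $y$, each level has expected population at most $N$. The abort probability is thus at most $1/R$. Also $\mathbb P(\rho>R^3)\le1/R$, and otherwise $\operatorname{Var}S\le R^{-2}$. Since $|\Xi|/N\ge S$,
$$\mathbb EW\le\int(q_n-\beta p_n)_++\frac3R\le D_T+\mathbb P(G^c)+\frac3R.$$

*Denoiser.* On input $y$, let $w$ be the average of $q_{n-1}$ over a pilot batch of $B$ proposals from $N(y,h_nI)$. Run the process with fresh randomness and return a uniform leaf. Return $0$ after extinction or an abort.

For $Y\sim p_n$, we have $\mathbb E[w/p_n(Y)]=1$, so $\mathbb P(\rho<1/R)\le1/R$.

Now fix $y$ with $\beta(y)\ge2/R$. For a pilot proposal $x'$, the variable
$$\frac{q_{n-1}(x')}{p_n(y)}\,\mathbf 1\{(y,x')\text{ is good}\}$$
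is at most $R^3L$ and has mean at least $\beta(y)/R\ge2/R^2$. By Chebyshev's inequality, $\rho\le R^2$ except with probability $2/R$.

Put $b=\beta(y)-1/R$. Given $1/R\le\rho\le R^3$, Lemma A.2 shows that $|\Xi|\ge N\rho b$ except with probability $1/R$. On $\{\rho\le R^3\}$, the expected population per level, averaged over $Y$, is at most $NR^3$. Aborting on this event therefore has probability at most $1/R$.

Let $\mathcal E$ be the event that $1/R\le\rho\le R^3$, $|\Xi|\ge N\rho b$, and no abort occurs. Since $\mathbb E[\Xi\mid y,w]\le N\rho\pi_y$, the output law restricted to $\mathcal E$ is at most $\pi_y/b$. Multiplying this restricted law by $b$ gives a measure below both $\nu_y$ and $\pi_y$. Hence
$$\mathrm{TV}(\nu_y,\pi_y)\le1-b\,\mathbb P(\mathcal E\mid y)\le1-\beta(y)+1/R+\mathbb P(\mathcal E^c\mid y).$$
When $\beta(y)<2/R$, the bound $1-\beta(y)+2/R$ holds trivially. The average error is at most $\mathbb P(G^c)+7/R$. Equation (10) completes both claims. □

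*Proof of Theorems 1(a) and 2(a).* Take $R=\lceil12n/\eta\rceil$. By (7), $\mathfrak e\le(n-1)D_*+2\eta$. Moreover, $L\le e^{(1+\theta)H/n}R^{1+1/\theta}$. □

### A.3 Construction of the hard models

Constants $c,C$ now depend on $T,\theta,A$ and may change between lines. Put
$$s=1+t,\quad\alpha=\theta/6,\quad m=d-\lceil\alpha d\rceil,\quad\zeta=d^{-4A-2},\quad K=(1-5\alpha)H/n.$$
Choose $c_0$ small enough that
$$e^K\ge e^{\alpha H/n}\ge\zeta^{-6}.\tag{12}$$
Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$.

**Noise and clock.** Let $\omega(r)$ be the log-volume of a radius-$r$ ball in $\mathbb R^m$. Put $u_0=\omega(\sqrt m)$, so $0\le u_0\le Cd$. Let $\psi(z)\propto e^{-1/(1-z^2)}$ be a probability density on $(-1,1)$. For independent $Z\sim\gamma_1$ and $\epsilon,\epsilon'\sim\psi$, define
$$u=\omega(|Z'|)+\epsilon,\qquad u'=|Z''|^2+\epsilon',\qquad\lambda_t=u+\tfrac m2\log s=\omega(\sqrt s\,|Z'|)+\epsilon.$$

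A particle is *active* if $|u-u_0|\le\alpha H$ and $u'\le2d$. By chi-square concentration, it is inactive with probability at most $e^{-cd}$. Active particles satisfy $\sqrt s\,|Z|\le C\sqrt d$.

Set $\tau_j=u_0+\alpha H+(j-1)K$ for $1\le j\le n+1$. Since $\frac m2\log(1+T)\ge(1-2\alpha)H$, the condition $|u-u_0|\le\alpha H$ implies
$$\lambda_0\le\tau_1,\qquad\lambda_T\ge\tau_{n+1}+3.\tag{13}$$

Under the same condition, let $\phi$ be the density of $\sqrt sZ'$ given $u$. It is supported in the centered ball of log-volume $\lambda_t+1$, whose radius is at most $C\sqrt d$, and
$$\|\phi\|_\infty\le Ce^{-\lambda_t}.\tag{14}$$
Indeed, the density of $Z'$ given $u$ is proportional to $e^{-|z'|^2/2}\psi(u-\omega(|z'|))$. On its support, $|z'|^2=m\,e^{2(\omega(|z'|)-u_0)/m}$ varies by at most $C$. Also $\int\psi(u-\omega(|z'|))\,dz'=\int\psi(u-w)e^w\,dw\ge e^{u-1}$. Scaling by $\sqrt s$ gives (14).

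**Codewords.** Let $\Omega$ be the union of the $J=d^m$ cubes
$$2d^2l+[0,d^2]^m,\qquad l\in\{1,\dots,d\}^m,$$
and let $V=d^{3m}$ be its volume. Enlarge each cube concentrically to side $d^2+2d$ to obtain $\Omega^+$, of volume at most $e^2V$.

For $1\le j\le n$, group $j$ has weight $\delta$ and
$$N_j=\lceil\zeta^{-2}Ve^{-\tau_{j+1}}\rceil\le2\zeta^{-2}Ve^{-\tau_{j+1}}$$
codewords $c_{j,i}\in\Omega$. Write $\hat\mu_j$ for their empirical measure. For Theorem 1 only, add group $n+1$, with weight $\delta$ and the single codeword $0$. Group $0$ takes the remaining weight and has no codewords.

There are fewer than $d^{4d}$ codewords. Assign their indices fixed distinct *addresses* $a_{j,i}\in d\cdot\{1,\dots,d^{\lceil4/\alpha\rceil}\}^{d-m}$.

In a *null* codebook, the codewords of groups $1,\dots,n$ are iid uniform on $\Omega$. In a *planted* codebook, first choose $\zeta J$ cubes uniformly at random, with union $\Omega_0$. Then draw the codewords iid uniformly on $\Omega_0$.

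**Motion.** Fix a codebook. Independently of the noise, draw a group $j$, a uniform index $i$ in it if $j\ge1$, and uniform points $U\in\Omega$ and $U^+\in\Omega^+$.

Let $\Gamma$ follow the three segments
$$(c_{j,i},0)\longrightarrow(c_{j,i},a_{j,i})\longrightarrow(U,a_{j,i})\longrightarrow(U,0)$$
on the parameter intervals $[0,1]$, $[1,2]$ and $[2,3]$. Parametrize each by a fixed smooth step that is flat at its ends, and keep $\Gamma$ constant outside $[0,3]$.

An active particle with $j\ge1$ has center $M_t=\Gamma(\lambda_t-\tau_j)$. Every other particle has center $(U,0)$. Finally, with independent probability $\zeta$, override the center by the constant $(U^+,0)$. Define
$$\xi_t=M_t+\sqrt s\,Z,\qquad q_t=\text{density of }\xi_t,\qquad v_t(x)=\mathbb E[\dot\xi_t\mid\xi_t=x].\tag{15}$$

If $b_t$ denotes the density of $(U^+,0)+\sqrt sZ$, then $q_t\ge\zeta b_t$. By (13), $q_T$ does not depend on the codebook. The model can be continued beyond $T$ by the heat flow of this known density, so higher noise levels supply no further information.

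**Lemma A.3** (Regularity). *Equation (15) defines a model with a $d^C$-Lipschitz velocity.*

*Proof.* Differentiating $\mathbb E\varphi(\xi_t)$ for test functions $\varphi$ gives the continuity equation. Using $(u,u')$ in place of $(\epsilon,\epsilon')$, write
$$q_t(x)=\int\gamma_s(x-M_t)\,f\big((x-M_t)/\sqrt s\big)\,d\Pi.\tag{16}$$
Here $\Pi$ is a measure of mass $O(d^2)$ on the variables other than $Z$, and the weight $f$ has three forms:

- For active particles with $j\ge1$, $f(z)=\psi(u-\omega(|z'|))\psi(u'-|z''|^2)$, with $(u,u')$ integrated over the active rectangle.
- For inactive particles with $j\ge1$, $f$ is one minus that integral.
- For group $0$ and overridden particles, $f=1$.

The flux $v_tq_t$ has the same representation with the extra factor $x/(2s)+\dot M_t-M_t/(2s)$. Thus $q$ is smooth and positive, and $v$ is smooth.

Both $|M_t|$ and $|\dot M_t|$ are at most $d^C$. Cancel the common factor $\gamma_s(x)$ between flux and density and differentiate the quotient. This gives
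$$\|\nabla v_t(x)\|\le d^C\Big(1+\frac1{q_t(x)}\int\gamma_s(x-M_t)\,|\nabla f|\,d\Pi\Big).$$

The inactive terms have $|\nabla f|\le d^C$ and center $(U,0)$. Their integral is at most $d^Ce^2b_t(x)\le d^Ce^2q_t(x)/\zeta$.

The active terms vanish unless $|x|\le d^C$. In that region, $q_t\ge\zeta b_t\ge e^{-P}$ for some $2\le P\le d^C$. Splitting according to whether $1/(1-z^2)\le P$ shows that $|\psi'|\le CP^2(\psi+e^{-P})$. Hence $|\nabla f|\le d^C(f+e^{-P})$, and these terms also integrate to at most $d^Cq_t(x)$. □

### A.4 Path errors

Let $\mu$ be the law of $(c_{j,i},0)$, with $(U,0)$ used for group $0$, and put $\tilde p_t=\mu*\gamma_s$. Let $\tilde q_t$ be the law obtained from (15) when there is no override and every particle is treated as active. Coupling and (13) give
$$\mathrm{TV}(p_t,\tilde p_t)\le2\zeta,\qquad\mathrm{TV}(q_t,\tilde q_t)\le2\zeta.\tag{17}$$
In particular, every codebook gives a model in $\mathcal M(\eta)$.

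**Lemma A.4.**

*(i) A null codebook satisfies $D_*\le\delta+\eta$ with probability at least $1-\eta^2$.*

*(ii) With group $n+1$ present, every planted codebook satisfies $D_T\ge(n+1)\delta-\eta$.*

*(iii) With group $n+1$ absent, a null codebook has $\mathbb ED_T\le C\zeta$ and satisfies (6) with probability at least $1-2\eta^2$.*

*Proof.* (i) Compare $\tilde p_t$ and $\tilde q_t$ conditionally on $(j,u)$, where $|u-u_0|\le\alpha H$. If $j=0$ or $\lambda_t\le\tau_j$, the conditional laws coincide.

If $1\le j\le n$ and $\lambda_t\ge\tau_{j+1}$, the particle has finished moving. The laws of $x'$ are $\hat\mu_j*\phi$ and $\mathrm{Unif}(\Omega)*\phi$, and $x''$ is the same independent Gaussian. Both densities are supported in $\Omega^+$, and the second is the expectation of the first. Cauchy–Schwarz and (14) bound their expected $L^1$ distance by
$$\big(e^2V\|\phi\|_2^2/N_j\big)^{1/2}\le C\big(Ve^{-\lambda_t}/N_j\big)^{1/2}\le C\zeta.$$

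The remaining case is $\tau_j<\lambda_t<\tau_{j+1}$, where $\tau_{n+2}=\infty$. These windows are disjoint and $j$ is independent of $\lambda_t$. Their total probability is therefore at most $\delta$. It follows that
$$\mathbb E\big(\mathrm{TV}(\tilde p_t,\tilde q_t)-\delta\big)_+\le C\zeta.\tag{18}$$

Because $\lambda_t$ is a function of $\sqrt sZ$ and $\epsilon$, both $\tilde p_t$ and $\tilde q_t$ are images of $\gamma_s$ under Markov kernels independent of $t$. Since $\|\partial_s\gamma_s\|_1\le\sqrt{d/2}$, their total-variation distance is $\sqrt d$-Lipschitz in $t$.

Apply Markov's inequality to (18) at level $\eta/4$, on a time grid of mesh $\eta/(4\sqrt d)$. The total failure probability is at most $C\sqrt d\,\zeta/\eta^2\le\eta^2$. Equation (17) gives (i).

(ii) Consider the event that $x'$ is within distance $d$ of $\Omega_0\cup\{0\}$. Its $\tilde p_T$-probability is at least $(n+1)\delta-e^{-cd}$. Under $q_T$, the center has a uniform cube index. The cubes are at distance at least $d^2$ from each other and from $0$, so the event has $q_T$-probability at most $\zeta+e^{-cd}$. Apply (17).

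(iii) Without group $n+1$, all windows are empty at time $T$ by (13). The argument for (i) then gives $\mathbb ED_T\le C\zeta$.

For the KL bound, I first show that, with probability at least $1-\zeta$,
$$\hat\mu_j(\mathsf B)\le e^{K+w}/V\tag{19}$$
for every $1\le j\le n$ and every ball $\mathsf B$ of log-volume $w\in[\tau_j,u_0+2H]$.

Any such ball meeting $\Omega$ lies in a ball centered on $d^{-1}\mathbb Z^m$ with integer log-volume $w'\le w+2$. Only $e^{Cd\log d}$ of these larger balls are needed. The codeword count in each is binomial with mean at most $N_je^{w'}/V$. By Chernoff's bound, it exceeds $d^2+6N_je^{w'}/V$ with probability at most $2^{-d^2}$. Finally, $d^2/N_j\le d^2\zeta^2e^{K+w}/V$. A union bound and (12) prove (19).

The law $p_t$ is within total variation $e^{-cd}$ of $(1-\zeta)\tilde p_t+\zeta b_t$. Decompose this mixture by the latent variables:

- The overridden part, group $0$, and active particles with $\lambda_t\le\tau_j$ are also parts of $q_t$.
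- The other inactive particles have mass at most $e^{-cd}$.
- For active particles with $\lambda_t>\tau_j$, equations (14) and (19) give $\hat\mu_j*\phi\le Ce^K/V$. This density is supported within $C\sqrt d$ of $\Omega$, where the $x'$-marginal of $b_t$ is at least $1/(2e^2V)$. Dropping the restriction on $u'$ bounds this whole part by $Ce^Kb_t\le Ce^Kq_t/\zeta$.

By (12), $p_t\le\frac12e^{2K}q_t+r_t$ for some $r_t\ge0$ with $\int r_t\le e^{-cd}$. The set $\mathcal B=\{p_t>e^{2K}q_t\}$ therefore has $p_t$-mass at most $2e^{-cd}$.

Equation (16) gives $p_t\le\sup q_0\le d^C$. Together with $q_t\ge\zeta b_t$, this yields $\log(p_t/q_t)(x)\le d^C+|x|^2$. Since $p_t$ has fourth moment at most $d^C$, Cauchy–Schwarz gives $\int_{\mathcal B}p_t\log(p_t/q_t)\le\eta$.

The function $z\log z-z+1$ is at most $1-z$ for $z\le1$, and at most $(z-1)\log z$ for $z\ge1$. Using these bounds outside $\mathcal B$,
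$$\mathrm{KL}(p_t\|q_t)\le(2K+1)D_t+\eta.$$
Together with (i), this proves (6). □

### A.5 Adaptive lower bounds

**Lemma A.5** (Simulation). *Under either codebook distribution, $Q\le Q_n^-$ queries can be answered by a simulator that reads at most one codeword per query and otherwise has no access to the codebook. The real and simulated runs agree except with probability $\zeta$.*

*Proof.* Split the contribution of the active particles with index $(j,i)$, $1\le j\le n$, to the density and flux into three parts. Define $r_j$ by $\omega(r_j)=\tau_j+2$.

- The part with $\lambda_t-\tau_j\le1$ is supported in $|x'-c_{j,i}|\le r_j$.
- The part with $1<\lambda_t-\tau_j<2$ is supported in $|x''-a_{j,i}|\le C\sqrt d$.
- The part with $\lambda_t-\tau_j\ge2$ does not depend on $c_{j,i}$.

These support bounds hold at all times. No other contribution depends on the codebook.

For a sample query, the simulator draws the latent variables and reads the selected codeword if needed. For a local query at $x$, it reads the codeword whose address is at distance less than $d/2$ from $x''$, if one exists. There is at most one such address. It then answers using all terms that involve no unread codeword. Density evaluations are special cases of local queries.

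The answer is correct unless an unread codeword $c_{j,i}$ is within $r_j+d^{-1/2}$ of $x'$. Since $r_j\ge\sqrt m$, that ball has log-volume at most $\tau_j+3$.

Condition on the simulated history and, in the planted case, on $\Omega_0$. The unread codewords retain their original distribution, whose density is at most $1/(\zeta V)$. Each answer is thus wrong with probability at most
$$\sum_{j=1}^n\frac{N_je^{\tau_j+3}}{\zeta V}\le Cn\zeta^{-3}e^{-K}.\tag{20}$$
The two runs agree until the first wrong answer. Since $Qe^{-K}\le e^{-\alpha H/n}\le\zeta^6$, a union bound finishes the proof. □

*Proof of Theorem 1(b).* Include group $n+1$ and use the simulator. In order of first reading, null codewords are iid uniform on $\Omega$. Planted codewords are iid uniform on $\Omega_0$, given $\Omega_0$.

Conditional on occupying distinct cubes, the two sequences of length $Q$ have the same law. Their total-variation distance is therefore at most $Q^2/(\zeta J)$. This is at most $\zeta$, because $Q=e^{O(d)}$ and $J=d^m$. By Lemma A.5, the real outputs differ by at most $3\zeta$.

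Condition the null distribution on the event in Lemma A.4(i). The distance becomes at most $3\zeta+\eta^2\le\eta$. Lemma A.4(ii) gives the required property of the planted distribution. □

*Proof of Theorem 2(b).* Omit group $n+1$ and draw a null codebook. Call a pair $(x,y)$ *successful* if $|x-y|\le d$ and $|x'-c_{j,i}|\le r_j$ for some codeword. By (13), the true pair $(X_0,X_T)$ is successful with probability at least $n\delta-3\zeta$, for every codebook.

Consider the pair formed by the algorithm's output and input, averaging over the codebook. Replacing the input law $p_T$ by $q_T$ changes its success probability by at most $C\zeta$, by Lemma A.4(iii). The input is now independent of the codebook. Replacing the oracle by the simulator costs another $\zeta$.

By (20), the output is near an unread codeword with probability at most $\zeta$. Success through a read codeword requires that codeword to be within $2d$ of $y'$. At most one cube comes that close, so this event has probability at most $Q/J\le\zeta$.

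The algorithm therefore succeeds with probability at most $C\zeta$. Its denoising error is the total-variation distance between the two joint laws, so the mean error over codebooks is at least $n\delta-C\zeta$. Condition (6) fails with probability at most $2\eta^2$. Some codebook satisfying (6) must have error at least $n\delta-\eta$. □

*Proof of Corollary 1.* For the upper bound, take $n=\lceil\sqrt{H/\kappa}\rceil$ and $R=\lceil e^{C\sqrt{H\kappa}}\rceil$ in Proposition 1. For large $C$, (7) gives $\mathfrak e\le1/4$, and the budget is $e^{O(\sqrt{H\kappa})}$.

For the lower bound, take $\theta=1/2$, $n=\lceil\sqrt{6H/\kappa}\rceil$ and $\delta=1/n$ in Theorem 2(b). The restriction on $\kappa$ ensures $n\le c_0H/\log d$. The KL bound in (6) is at most $6H/n^2\le\kappa$. Every denoiser with at most $e^{H/(2n)}$ queries has error at least $1-\eta$ on some such model, and $H/n\asymp\sqrt{d\kappa}$. □

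### A.6 Schedule Deviation and noisy rows

*Proof of Theorem 3(a).* Use Proposition 1 with $n=\lceil H\rceil$ and $R=\lceil12n(1+\chi)/\varepsilon^4\rceil$. Then $L\le e^2R^2$, and (7) gives $\mathfrak e\le2\varepsilon^4$. Averaging $O(\varepsilon^{-2})$ certificates estimates $D_T$.

For SD, draw $Y\sim p_T$ and run the denoiser independently $\ell=\lceil\varepsilon^{-2}\rceil$ times on $Y$. Clip the resulting values of $F$ at $\pm\Phi/\varepsilon$, average them, and take the absolute value. There are three sources of bias:

- Clipping contributes at most $\mathbb E[|F|\mathbf 1\{|F|>\Phi/\varepsilon\}]\le\varepsilon\Phi$.
- Averaging $\ell$ exact posterior samples contributes at most $\Phi/\sqrt\ell\le\varepsilon\Phi$.
- Replacing these samples by denoiser outputs contributes at most $\ell\mathfrak e\Phi/\varepsilon\le4\varepsilon\Phi$.

Averaging $O(\varepsilon^{-4})$ repetitions adds at most $\varepsilon\Phi$ with the required probability. □

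*Proof of Theorem 3(b).* Start from $q_0=\gamma_1$ and use the coordinates $z=x/\sqrt{1+t}$, in which the reference law is stationary. Let $(r,\varphi)$ be polar coordinates for $(z_1,z_2)$, and let $z_\perp$ collect the other coordinates.

Fix a nonzero smooth bump $0\le b\le1$ supported in $[1,2]$. Fix a smooth $0\le h\le1$ that vanishes on $[-1/2,1/2]$ and equals one outside $[-1,1]$. Put $a(z_\perp)=\prod_{i\ge3}h(d\,z_i)$. Then $a=1$ with Gaussian probability at least $1/5$.

Give each orthant of $z_\perp$ an independent uniform phase $\vartheta$. For $\iota\in\{0,1\}$, keep $r$ and $z_\perp$ fixed and let
$$\dot\varphi=b(r)\,a(z_\perp)\cos(\iota\varphi+\vartheta).$$
The corresponding velocity in $x$ is smooth and $O(d^{3/2})$-Lipschitz, and (8) has root mean square $O(d)$. Its residual is
$$\frac{\partial_tp_t+\nabla\cdot(v_tp_t)}{p_t}=-\iota\,b(r)\,a(z_\perp)\sin(\iota\varphi+\vartheta).$$
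Integration along trajectories gives $|\log(p_t/q_t)|\le T$.

For $\iota=0$, SD vanishes. For $\iota=1$, it is bounded below independently of $d$. Given any $z_\perp$ with $a=1$, the planar law at time $T$ is then a rotation of one fixed law. That law is not Gaussian, because the angular flow contracts near its stable fixed point. Hence $D_T\ge c$ as well.

At any fixed point, the random velocity has the same law for both values of $\iota$. Rows in distinct orthants use independent phases, so the two experiments can be coupled until an orthant repeats. Among $Q$ rows, this has probability at most $Q^22^{-(d-1)}$. □

## B RELATED WORK AND ATTRIBUTION

**Consistency diagnostics.** The own-endpoint reference, SD and inequality (2) are due to Pfrommer et al. (2025). The noisy-row model, and the gap between kernel residuals and path bounds, come from Anonymous (2027). The example in Theorem 3(b) adapts that paper's Gaussian rotations. Daras et al. (2023) promote a related consistency property during training. The diagnostics in arXiv:2612.07068 concern own-endpoint bridge optimality, a different property from agreement of marginals.

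**Particle methods.** Splitting and its telescoping first moment are classical (Aldous & Vazirani, 1994; Del Moral, 2004). Rohatgi et al. (2025b) analyze sampling with imperfect value functions. Golowich et al. (2026) bound sequential Monte Carlo error by a particle term plus the sum of uncovered masses at intermediate levels. The denoising half of Proposition 1 is essentially their bound combined with Lemma A.1. I give a branching proof because it also supplies the certificate. Their lower bounds concern particle filters, while Zhu & Lu (2026) prove exponential lower bounds under multiplicative Bellman error. Trading error amplification against exponential work per block also appears in Rohatgi et al. (2025a), for autoregressive learning.

**Hidden codebooks.** Xun & Price (2026) reveal a codeword only where its likelihood ratio is large, and randomize the codebook rate. They obtain a $\widetilde\Omega(\sqrt d)$ lower bound for sampling from accurate scores, a problem also studied in arXiv:2612.31494. Appendix A.3 uses the same principle of hiding codewords, but must supply exact likelihoods and a velocity that transports them. The radius clock, the disjoint windows and the address coordinates provide this while matching the upper-bound exponent. The averaging step is soft covering (Wyner, 1975). Writing and then erasing an address follows reversible computation (Bennett, 1973), and the background component is a defensive mixture (Hesterberg, 1995).
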